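# Deriving the scaling laws of gated and norm-penalized networks from a maximum-entropy statistic of language

Claude

*Autonomous unpublished manuscript*

## Abstract

Cagnetta, Raventós, Ganguli and Wyart argued heuristically that the excess loss of a language model trained on $P$ tokens decays as $P^{-\gamma/(2\beta)}$, where $\gamma$ and $\beta$ are the decay exponents of conditional entropies and of token–token correlations. We prove a general law behind this prediction, without assuming a generative model of text. Let $\mathcal H(\tau)$ be the largest entropy of a predictor that the units of a network cannot distinguish from the language at resolution $\tau$. If $\mathcal H(\tau)-H_\infty$ scales as $\tau^s$ with $0<s<1$, the best excess loss from $P$ independent examples is $P^{-s/2+o(1)}$ for two learners.

The first is one-pass SGD on the gates of fixed, normalized units. The result covers every adaptive schedule with bounded steps and at least a small weight decay, on languages where very small token probabilities are rare. The second is a deep network of controlled capacity, trained to optimality with a norm penalty above the noise level.

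Consequently $\gamma/(2\beta)$ bounds the exponent from above when $\beta$ is measured on residual correlations, and we characterize equality. On explicit languages with any $(1+\gamma)/2<\beta<1$, these learners have exponent exactly $\gamma/(2\beta)$, with the plain token–token $\beta$, for all sufficiently expressive architectures of low sensitivity. On the same languages, multiplicative updates on sparsely active units reach the larger exponent $\gamma/(1+\gamma)$.

## 1 Introduction

The test loss of a language model falls as a power of the amount of training text [1]. For kernel methods, such exponents can be read from a spectrum defined by the data [2]. For networks that select or learn their features, the matching upper and lower bounds known to us require a solvable data model.

Cagnetta et al. [3] proposed a way around this obstacle. Suppose that correlations at lag $n$ decay as $n^{-\beta}$, and that the conditional entropy $H_n$ approaches its limit as $n^{-\gamma}$. Sampling noise of size $P^{-1/2}$ hides the correlations beyond a horizon $n^*=P^{1/(2\beta)}$. If everything inside the horizon is learned quickly, the loss is close to $H_{n^*}$ and its exponent is $\alpha_D=\gamma/(2\beta)$. This agrees well with their experiments.

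The argument assumes that training cannot exploit a signal below $P^{-1/2}$, and that learning within the horizon is fast. Its authors ask which architectures and training dynamics share this exponent, and whether a better universality class exists.

We show that the horizon argument is a special case of a variational law,

$$\mathcal L(P)-H_\infty=P^{o(1)}\,\big[\mathcal H(P^{-1/2})-H_\infty\big].$$

The function $\mathcal H$ depends only on the language and on the units available to the network. Our results are as follows.

- **The law.** When $\mathcal H-H_\infty$ is a power law of exponent below one, the formula holds for tuned one-pass training of gates and for deep networks penalized above the noise level (Theorems 1 and 2, under the tail, normalization and capacity conditions stated there). In the one-pass case, the threshold $P^{-1/2}$ is derived from the dynamics.
- **The horizon.** For these learners $\alpha_D\le\gamma/(2\beta)$, where $\beta$ describes the correlations left after conditioning on the last $n$ tokens. Fast learning is equivalent to a static approximation property (Theorem 3).
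- **Universality.** On explicit languages, whose range of exponents includes both pairs measured in [3], a broad class of architectures has exactly the exponent $\gamma/(2\beta)$ (Theorem 4).
- **A better class.** On those languages, units that are silent on most contexts do strictly better (Theorem 5).

### 1.1 Additional related works

**Language statistics.** The data-dependent horizon was introduced for hierarchical data in [4]. Dębowski [5] derives lower bounds on the loss from a form of Hilberg's hypothesis, without matching rates for a trained network. Korchinski et al. [6] show that predicting latents beats token-level sample complexity on the Random Hierarchy Model.

**Solvable models.** Closest to Theorem 1 is Ding et al. [7], who prove matching bounds for SGD on quadratically parametrized regression. They assume independent Gaussian inputs and one family of schedules. Other sharp analyses also use Gaussian inputs or diagonal covariances [8, 9]. We allow arbitrarily correlated units and adaptive schedules, with the cross-entropy loss.

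**Tools.** The duality between maximum entropy and $\ell_1$ penalties is classical [10]. Our upper bounds are standard regret and oracle arguments [11, 12, 13]. That multiplicative gradient noise acts as a Lasso penalty was shown for label noise in [14]. Slow norm growth was turned into a lower bound on the loss in [15], and the benefit of rarely active features is familiar from [16]. What we add is a lower bound that matches on each individual language and survives hyperparameter tuning, together with its consequences for the horizon theory.

## 2 Notation and setup

A language is a stationary process $(X_t)_{t\in\mathbb Z}$ on a vocabulary of fixed size $V\ge2$. We write $x=(X_{-1},X_{-2},\dots)$ for the past and $y=X_0$ for the next token. A *predictor* is a conditional distribution $q(y|x)$. Set

$$\langle q,f\rangle=\mathbb E_x\sum_y q(y|x)f(x,y),\qquad H(q)=\langle q,-\log q\rangle .$$

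Let $p$ be the true predictor and $p_n$ the true predictor given the last $n$ tokens, so that $H_\infty=H(p)$ and $H_n=H(p_n)$. Let $C(n)$ be the covariance matrix between the one-hot encodings of $X_{-n}$ and $X_0$.

The training set consists of $P$ independent copies $(x_i,y_i)$ of $(x,y)$. All $o(1)$ terms refer to $P\to\infty$ with the language fixed.

**Networks.** An *architecture* is a family $\Psi=-\Psi$ of *units* $\psi(x,y)\in[-\frac12,\frac12]$, each reading finitely many tokens. It may grow with $P$. A *network* is a finite sum $f_w=\sum_jw_j\psi_j$ with gates $w_j\ge0$ and *norm* $|w|=\sum_jw_j$. It predicts $q_w(y|x)\propto e^{f_w(x,y)}$. Its loss and excess loss are

$$\mathcal L(w)=\langle p,-\log q_w\rangle,\qquad e(w)=\mathcal L(w)-H_\infty=\mathbb E_x\,\mathrm{KL}(p\|q_w).$$

Let $\mathrm{Lip}_k\psi$ be the largest change in $\psi$ caused by changing the token at lag $k$. The *sensitivity* of $\psi$ is $\sum_k\mathrm{Lip}_k\psi$.

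**Two examples.** Fix $D\ge3$ and a context length $T=P^{O(1)}$.

- *Small circuits.* The units are $\frac12\chi(y)\phi(x)$, where $\chi$ is a nonconstant sign function and $\phi$ is a sign-valued Boolean circuit of size at most $(\log P)^D$ on the context. The sensitivity and $\log|\Psi|$ are polylogarithmic in $P$.
- *Deep ReLU networks.* A unit is half the output of a depth-$D$ ReLU network of any width on the one-hot context, in which the incoming weights of every neuron have $\ell_1$ norm at most one. Here $|w|$ is a path norm and the sensitivity is at most $V$.

## 3 Theory: learning curves from entropy at finite resolution

This section states the results and explains their mechanism. The proofs are in Appendices A–D.

**Entropy at finite resolution.** For $\tau>0$, define

$$\boxed{\;\mathcal H(\tau)=\sup\big\{H(q):\ |\langle p-q,\psi\rangle|\le\tau\ \text{ for all }\psi\in\Psi\big\},\qquad \Phi(\tau)=\mathcal H(\tau)-H_\infty .\;}\tag{1}$$

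This is the uncertainty left about the next token when the mean of every unit is known to precision $\tau$. Our scaling hypothesis concerns this single curve.

**(S)** There are $s\in(0,1)$ and $\theta_0>\frac12$ such that $\Phi(P^{-\theta})=P^{-s\theta+o(1)}$ for each $\theta\in[\frac12,\theta_0]$.

We will find $\alpha_D=s/2$. The condition $s<1$ therefore means $\alpha_D<\frac12$, which includes the exponents observed in [3].

**One-pass training.** Let $\Psi$ consist of $M$ units. Start from $w_{1,j}=e^{-L}$ and use each example once:

$$w_{t+1,j}=w_{t,j}\,\varphi(\eta_tg_{t,j})\,e^{-\kappa_t},\qquad g_{t,j}=\psi_j(x_t,y_t)-\sum_yq_{w_t}(y|x_t)\psi_j(x_t,y).\tag{2}$$

We allow two rules. The choice $\varphi(z)=(1+z/2)^2$ is exactly *SGD* on parameters $a_j$ with $w_j=a_j^2$, at learning rate $\eta_t/4$ and with decoupled weight decay. The choice $\varphi(z)=1+z$ is the *multiplicative update* of [11].

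A *schedule* chooses $\eta_t\in[0,\frac12]$ and $\kappa_t\ge0$ as arbitrary functions of the earlier examples. It may also depend on the language. An SGD schedule is *damped* if $\kappa_t\ge\eta_t^2/2$ for all $t$. For the multiplicative update every schedule counts as damped, even with no weight decay. We assume:

**(A1)** $\mathbb E_x[(\min_yp(y|x))^{-r}]<\infty$ for every $r>0$.

**(A2)** The units are normalized, meaning $\mathbb E\,\mathrm{Var}(\psi_j(x,y)\,|\,x)\ge\sigma^2$ for all $j$, and $100\,\sigma^{-2}\log(2MP)\le L\le P^{o(1)}$.

Under (A1), small circuits are normalized with a constant $\sigma$.

**Theorem 1.** *Assume (S), (A1) and (A2). Let $\tau=\sqrt{L/P}$ and let $P$ be large.*

*(a) The damped schedule $\eta_t=\tau$, $\kappa_t=\tau^2/2$ satisfies*
$$\frac1P\sum_{t\le P}\mathbb E\,e(w_t)\le5\Phi(\tau)+\tau=P^{-s/2+o(1)}.$$
*The inequality does not require (S).*

*(b) For every damped schedule, with probability at least $1-3/P$, all checkpoints $t\le P+1$ satisfy*
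$$e(w_t)\ge P^{-s/2-o(1)}.$$

*(c) For every undamped schedule, the same bound holds for $\max\{e(w_t),\bar e_t\}$, where $\bar e_t$ is the average of $e(w_i)$ over $i<t$ with weights $\eta_i$ (zero if these weights vanish).*

*The $o(1)$ terms are uniform over schedules. If $p$ and $\sigma$ are bounded below, and $\Phi(u)\asymp u^s$ uniformly on $[1/P,1]$, all three bounds hold with constant multiples of $(L/P)^{s/2}$.*

The mechanism is that each gate performs a sequential test. It becomes active only if its accumulated drift overcomes both the small initialization and the shrinkage caused by gradient noise. This requires an average correlation with the residual of at least a constant times

$$\frac{L+\sigma^2\sum_t\eta_t^2}{\sum_t\eta_t}\ \ge\ 2\sigma\sqrt{L/P}.$$

The inequality holds for every schedule. Small steps leave the gate dormant, while large steps suppress it through noise. The proof turns this statement about single gates into a bound on the norm of the whole network, however the units are correlated.

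**Deep networks trained to optimality.** Now let $\Psi$ be any pointwise separable family, so that the units themselves are learned. Write $\widehat{\mathcal L}$ for the training loss. Let $\hat w_\lambda$ minimize $\widehat{\mathcal L}(w)+\lambda|w|$ over all networks, up to an error $P^{-1/2}$. We use two conditions.

**(B1)** The Rademacher complexity $\mathfrak r=\max_y\mathbb E\sup_\psi\frac1P\sum_i\epsilon_i\psi(x_i,y)$, with independent fair signs $\epsilon_i$, is at most $P^{-1/2+o(1)}$.

**(B2)** $H_\infty>0$ and, with probability tending to one, some network of norm at most $P^{1/2+o(1)}$ has training loss at most $H_\infty/4$.

Deep ReLU networks satisfy (B1), since $\mathfrak r\le2\sqrt{(D+1+\log(TV))/P}$ by [17, Theorem 2]. Condition (B2) expresses overparametrization. Appendix C derives it for these networks when $H_\infty>0$, $\sum_n\|C(n)\|_{\rm op}^2<\infty$ and $T\ge P^4$.

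Call $\Delta=\mathfrak r\log^2P+P^{-1/2}$ the noise level.

**Theorem 2.** *Assume (S) and (B1). With probability tending to one:*

*(a) $e(\hat w_{2\Delta})\le P^{-s/2+o(1)}$, and $e(\hat w_\lambda)\ge P^{-s/2-o(1)}$ for all $\lambda\ge2\Delta$.*

*(b) If (B2) also holds, then for all $\lambda\ge0$,*
$$\max\big\{e(\hat w_\lambda),\ H_\infty-\widehat{\mathcal L}(\hat w_\lambda)\big\}\ge P^{-s/2-o(1)}.$$

Under (B2), a smaller penalty can therefore beat the law only by overfitting: its training loss must fall below the entropy rate by at least the predicted excess loss.

**The prediction time horizon.** The $n$-gram predictor $p_n$ is one competitor in (1). It is admissible once $\tau$ reaches the *residual correlation*

$$R(n)=\sup_{\psi\in\Psi}\langle p-p_n,\psi\rangle .$$

For the token-pair unit $\frac12\mathbf 1\{X_{-k}=a,\,y=b\}$, the bracket is half the token–token covariance at lag $k$, conditioned on the last $n$ tokens and then averaged.

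**Theorem 3.** *Let $0<\gamma<\beta$. Suppose that at $n=\lfloor P^\nu\rfloor$, for each $\nu\in(0,1/\beta]$,*
$$H_n-H_\infty=n^{-\gamma+o(1)},\qquad R(n)\le n^{-\beta+o(1)}.$$

*(a) If (S) holds, then $s/2\le\gamma/(2\beta)$.*

*(b) Hypothesis (S) holds with $s/2=\gamma/(2\beta)$ if and only if, for all $\nu$ in some nontrivial interval $[\frac1{2\beta},\nu_0]$, there are networks with*
$$e(w)\le n^{-\gamma+o(1)}\quad\text{and}\quad|w|\le n^{\beta-\gamma+o(1)}.\tag{3}$$

*(c) Assume (A1) and (A2). Suppose that for each $\nu\in(0,1/\beta]$, (3) is achieved by units reading only the last $n$ tokens. Then one-pass training restricted to those units, with the best damped schedule and checkpoint, has excess loss*
$$P^{o(1)}\,n^{-\gamma}\,\ell(P/n^{2\beta}),\qquad \ell(u)=1+u^{-\gamma/(2\beta)},$$
*with probability tending to one.*

Condition (3) is the exact content of fast learning for our learners. Part (c) gives the scaling collapse of [3] at the level of exponents, for models trained separately at each context length.

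For ferromagnetic sources, plain token–token correlations control $R(n)$ for every architecture of low sensitivity.

**Proposition 1.** *Let $V=2$, and suppose that the finite-dimensional laws of the language are positive and log-supermodular. If all units have sensitivity at most $\Sigma$, then $R(n)\le2\Sigma\sup_{k>n}\|C(k)\|_{\rm op}$.*

## 4 Verification on solvable languages

### 4.1 Pointer languages

Fix $0<\gamma<1$ and $(1+\gamma)/2<\beta<1$. This range contains the values $(\gamma,\beta)=(0.325,0.88)$ and $(0.265,0.94)$ measured in [3]. In the following languages, recent tokens point to a set of earlier tokens, which then vote on the next one.

A token is a triple $X_t=(U_t,S_t,Y_t)$ of signs. All the $U_t$ and $S_t$ are independent and fair.

For each scale $n=2^j$ with $j\ge1$, identify the lags $I_n=\{n,\dots,2n-1\}$ with the field $\mathbb F_n$. Write field elements as $j$-bit strings in a basis over $\mathbb F_2$. At time $t$, read $(a,b)\in\mathbb F_n^2$ from $U_{t-1},\dots,U_{t-2j}$. For $k\in I_n$, set $G_{t,k}=1$ if $a\ne0$ and the string $ak+b$, read as an integer, is less than
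$$m_n=\big\lceil\tfrac12n^{2+\gamma-2\beta}\big\rceil .$$
Otherwise set $G_{t,k}=0$.

Put $J_k=n^{\beta-\gamma-1}$ for $k\in I_n$. Draw independent fair signs $\zeta_k$ once, as part of the definition of the language. Given $U$ and $S$, the $Y_t$ are independent with means

$$\mu_t=\tanh h_t,\qquad h_t=\sum_{k\ge2}\zeta_kJ_kG_{t,k}S_{t-k}.$$

### 4.2 Universal scaling across architectures

**Theorem 4.** *For almost every choice of $\zeta$, the following hold.*

*(a) The language is stationary and ergodic, satisfies (A1), and has*
$$H_n-H_\infty\asymp n^{-\gamma},\qquad\|C(n)\|_{\rm op}=n^{-\beta+o(1)}.$$

*(b) Let $\Psi$ be any architecture whose units have sensitivity at most $P^{o(1)}$, and which represents each function $Y_0S_{-k}G_{0,k}$, $2\le k\le P^2$, with norm at most $P^{o(1)}$. Then (S) holds with $s=\gamma/\beta$. Whenever Theorem 1 or 2 applies to $\Psi$, its exponent is therefore*
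$$\boxed{\;\alpha_D=\frac{\gamma}{2\beta}.\;}$$

*(c) Small circuits and deep ReLU networks with $T\ge P^2$ both satisfy the conditions of (b).*

Here $\beta$ is the plain token–token exponent, and fast learning is proved. The lower bound covers every unit of low sensitivity, whether it is computed by attention, convolution or recurrence.

The plain exponent cannot serve for all languages. Recode $Y_t$ as $S_{t-1}Y_t$. This invertible local change preserves $\gamma$. By part (b), it also preserves the exponent of small circuits. Yet it makes $C(n)=0$ for all $n\ge2$, because $S_{-1}$ is independent of $Y_0$ and the tokens before time $-1$. This is why Theorem 3 uses $R(n)$.

## 5 Improvement beyond the prediction time horizon

Normalization in (A2) forces every gate to receive gradient noise, including on contexts where its unit is irrelevant. Removing this noise changes the exponent.

**Theorem 5.** *On a pointer language, take the $M$ sparsely active units $\pm\frac12Y_0S_{-k}G_{0,k}$, $2\le k\le P^2$, and let $L=400\log(2MP)$. The multiplicative update, with no weight decay and a suitable constant step, satisfies*
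$$\frac1P\sum_{t\le P}\mathbb E\,e(w_t)\lesssim P^{-\gamma/(1+\gamma)}\log P .$$

Since $1+\gamma<2\beta$, this exponent is strictly larger than $\gamma/(2\beta)$. At $(\gamma,\beta)=(0.325,0.88)$ it is $0.245$ instead of $0.185$. The learner profits from lags near $P^{1/(1+\gamma)}$, where token–token correlations are polynomially smaller than $P^{-1/2}$.

By Theorem 4(b), this architecture has the same $s$ as the normalized ones. The gain therefore comes from lower gradient noise and not from greater expressivity.

## 6 Conclusions

For the two learners studied here, the data-limited exponent is set by a maximum entropy at resolution $P^{-1/2}$. The horizon theory evaluates this maximum at one competitor, the $n$-gram predictor. It thus gives an upper bound on the exponent, which is attained exactly under (3). Among architectures meeting our assumptions, two share a universality class on a language precisely when their curves $\mathcal H-H_\infty$ have the same exponent. Theorem 5 shows one way to leave that class.

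## Limitations

We do not analyze transformers trained with AdamW. Theorem 1 trains gates on fixed units, and Theorem 2 assumes global optimization. For undamped SGD we bound only the larger of the current and averaged losses. Theorem 2 does not exclude gains from benign overfitting.

Our $P$ counts independent prediction examples, whereas real training examples overlap. Assumptions (A1) and (B2) require $H_\infty>0$, while the empirical collapses of [3] subtract no entropy rate. We have not measured $\mathcal H$ or $R(n)$ on natural text, and Theorems 4 and 5 concern synthetic languages.

## A Entropy, norm and loss

Throughout the appendices, $\tau_0=P^{-1/2}$.

**Lemma 1.** *For $\tau>0$, $\Phi(\tau)=\inf_w\{e(w)+\tau|w|\}$. The infimum is attained when $\Psi$ is finite. In particular, $\Phi(\tau)$ is nondecreasing and $\Phi(\tau)/\tau$ is nonincreasing.*

*Proof.* The functions $f_w$ and $\log q_w$ differ by a function of $x$. Hence, for any $q$ admissible in (1),
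$$\mathcal L(w)=\langle q,-\log q_w\rangle-\langle p-q,f_w\rangle\ge H(q)-\tau|w|.$$

Conversely, let $\Psi$ be finite. The objective $\mathcal L(w)+\tau|w|$ is coercive, so it has a minimizer $w$. The first-order conditions give $\langle p-q_w,\psi_j\rangle\le\tau$, with equality where $w_j>0$. Thus $q_w$ is admissible and $H(q_w)=\mathcal L(w)+\tau|w|$.

For infinite $\Psi$, let $m=\inf_w\{\mathcal L(w)+\tau|w|\}$. For each finite symmetric subfamily, consider the predictors that satisfy its constraints and have $H(q)\ge m$. This set is nonempty by the finite case. It is convex, closed and bounded in $L^2$, hence weakly compact. By the finite intersection property, one predictor lies in all these sets. ∎

**Lemma 2.** *Assume (S). Let $\tau\ge\tau_0$ and $K\le P^{o(1)}$. If*
$$e(w)\le z\quad\text{and}\quad\tau|w|\le K\big(\Phi(\tau)+\tau+z\big),\tag{4}$$
*then $z\ge P^{-s/2-o(1)}$.*

*Proof.* For $0<\varepsilon\le1$, Lemma 1 gives $\Phi(\varepsilon\tau)\le z+\varepsilon\tau|w|$. Therefore
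$$(1+K\varepsilon)\,z\ \ge\ \Phi(\varepsilon\tau)-K\varepsilon\big(\Phi(\tau)+\tau\big).\tag{5}$$
Since $\Phi(\tau)/\tau$ is nonincreasing, (4) also holds at $\tau_0$. Apply (5) there with $\varepsilon=P^{-\delta}$, for small fixed $\delta>0$. The first term on the right is $P^{-s/2-s\delta+o(1)}$. The second is at most $P^{-s/2-\delta+o(1)}$, which is negligible because $s<1$. Finally let $\delta\to0$. ∎

If $K=O(1)$ and $\Phi(u)\asymp u^s$, a small constant $\varepsilon$ in (5) gives $z\gtrsim\tau^s$.

## B One-pass training: proof of Theorem 1

Write $q_t=q_{w_t}$, $e_t=e(w_t)$ and $\ell_t(w)=-\log q_w(y_t|x_t)$. The function $\ell_t$ is convex, its gradient at $w_t$ is $-g_t$, and $|g_{t,j}|\le1$. With all sums over $i<t$, set

$$A_t=\sum\eta_i,\quad Q_t=\sum\eta_i^2,\quad N_t=\sum\kappa_i,\quad B_t=L+Q_t+N_t,\quad\Gamma_{t,j}=\sum\eta_i\langle p-q_i,\psi_j\rangle .$$

By Cauchy–Schwarz, every schedule satisfies
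$$\tau A_t\le\sqrt{LQ_t}\le B_t/2.\tag{6}$$

Both update rules obey, for $|z|\le\frac12$,
$$z-z^2\le\log\varphi(z)\le z-z^2/6,\qquad 0\le(\log\varphi)'(z)\le2.\tag{7}$$

Since $\sigma^2\le\frac14$, we have $L\ge400\log(2MP)$ and $Me^{-L/2}\le1$. Using Lemma 1, fix $v$ with $e(v)+\tau|v|=\Phi(\tau)$.

We will use Ville's inequality: a nonnegative supermartingale started at one ever exceeds $u$ with probability at most $1/u$.

**Deterministic bounds.** The quantity $w_t\cdot g_t$ equals $\log q_t(y_t|x_t)$ plus the entropy of $q_t(\cdot|x_t)$. It is therefore at most $\log V$. Hence $|w_{t+1}|\le(1+\eta_t^2/4)|w_t|+\eta_t\log V$, and for large $P$,
$$\log|w_t|\le Q_t/4+\log(1+P\log V)\le(Q_t+L)/4.\tag{8}$$

By (2), (7) and (8),
$$\sum_{i<t}\eta_ig_{i,j}\le\log w_{t,j}+L+N_t+\sum_{i<t}\eta_i^2g_{i,j}^2\le2B_t.\tag{9}$$

For $|z|\le\eta\le\frac12$ we have $(1+z/2)^2\le(1+z)e^{\eta^2/2}$. Every damped schedule thus satisfies $|w_{t+1}|\le|w_t|+\eta_t\,w_t\cdot g_t$. Summing, and using $|w_1|\le1$, gives $-\sum_{i<t}\eta_i\,w_i\cdot g_i\le1$. By convexity, damped schedules satisfy, for any network $v$,
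$$\sum_{i<t}\eta_i\big[\ell_i(w_i)-\ell_i(v)\big]\le1+\sum_jv_j\sum_{i<t}\eta_ig_{i,j}\le1+2B_t|v|.\tag{10}$$

**The upper bound.** For the schedule in (a), $B_{P+1}=5L/2$. Take expectations in (10) and divide by $\tau P$. The average excess loss is at most $e(v)+5\tau|v|+\tau/L$. This proves the inequality in (a). The exponent follows from $\Phi(\tau_0)\le\Phi(\tau)\le\sqrt L\,\Phi(\tau_0)$.

**Each gate is a test.** Given the earlier examples, $g_{i,j}$ has mean $\langle p-q_i,\psi_j\rangle$ and second moment in $[\sigma^2,1]$. By (7), the conditional means of $\log\varphi(\eta_ig_{i,j})$, summed over $i<t$, lie between $\Gamma_{t,j}-Q_t$ and $\Gamma_{t,j}-\sigma^2Q_t/6$.

Let $\mathcal M_{t,j}$ be the sum of the centered terms. Each term ranges over an interval of length at most $4\eta_i$. By Hoeffding's lemma, $\exp(\pm\theta\mathcal M_{t,j}-2\theta^2Q_t)$ are supermartingales. Take $\theta=\sigma^2/24$ and apply Ville's inequality with $u=2MP$. With probability at least $1-1/P$,
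$$|\mathcal M_{t,j}|\le\sigma^2Q_t/12+L/4\qquad\text{for all }t,j.$$

On this event,
$$\Gamma_{t,j}-\tfrac54L-N_t-\big(1+\tfrac{\sigma^2}{12}\big)Q_t\ \le\ \log w_{t,j}\ \le\ \Gamma_{t,j}-\tfrac34L-N_t-\tfrac{\sigma^2}{12}Q_t .$$

The left inequality, together with (8) and $\Psi=-\Psi$, gives $|\Gamma_{t,j}|\le2B_t$ for every gate. The right inequality gives $\Gamma_{t,j}\ge\sigma^2B_t/12$ whenever $w_{t,j}\ge e^{-L/2}$. The remaining gates have total mass at most one. Therefore
$$\Gamma_t\cdot(w_t-v)\ \ge\ B_t\Big(\frac{\sigma^2}{12}|w_t|-3-2|v|\Big).\tag{11}$$

**From gates to the norm.** We now bound the left side of (11) from above. Consider distributions $p,q,q'$ on the vocabulary with $\min p\ge\varpi$. Let $d(p,q)=\sum_y(\sqrt{p_y}-\sqrt{q_y})^2$, and recall that $d(p,q)\le\mathrm{KL}(p\|q)$. We claim
$$\Big|\sum_y(p_y-q_y)\log\frac{q'_y}{p_y}\Big|\le4\,d(p,q)+\frac3\varpi\,\mathrm{KL}(p\|q').\tag{12}$$

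To prove this, put $a_y=\log(q'_y/p_y)$ and $r_y=|p_y-q_y|\le1$. Then
$$r_y|a_y|\le r_y^2+\min(a_y^2,|a_y|)\le r_y^2+3(e^{a_y}-1-a_y).$$
Sum over $y$, using $\sum_yr_y^2\le4d(p,q)$ and $\sum_yp_y(e^{a_y}-1-a_y)=\mathrm{KL}(p\|q')$. This gives (12).

By (A1) and Markov's inequality, we can choose $\varpi=P^{-o(1)}$, at most one, such that
$$b:=\mathbb P\{\min_yp(y|x)<\varpi\}\le\sigma^2\tau/12 .$$

On these exceptional contexts, $\sum_y(p-q_i)(f_{w_t}-f_v)\le|w_t|+|v|$. On the others, apply (12) with $q=q_i$, once for $q'=q_t$ and once for $q'=q_v$. Let $d_i=\mathbb E_x\,d(p,q_i)$ and $E_t=\sum_{i<t}\eta_id_i$. We obtain
$$\Gamma_t\cdot(w_t-v)\le8E_t+A_t\Big[\frac3\varpi\big(e_t+e(v)\big)+b\big(|w_t|+|v|\big)\Big].$$

By (6), $bA_t\le\sigma^2B_t/24$. Combining with (11) and multiplying by $\tau/B_t$ yields
$$\boxed{\;\frac{\sigma^2}{24}\,\tau|w_t|\ \le\ 3\tau+\frac3\varpi\big(e_t+\Phi(\tau)\big)+\frac{8\tau E_t}{B_t}.\;}\tag{13}$$

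By (6) again, $\tau E_t/B_t\le\bar e_t/2$. Lemma 2 with $z=\max\{e_t,\bar e_t\}$ proves (c).

**Damped schedules.** It remains to bound $E_t$. Let $Z_i=\log(p/q_i)(y_i|x_i)$ and $Z_i'=\log(p/q_v)(y_i|x_i)$. The following expectations are conditional on the earlier examples.

Since $2\eta_i\le1$, Jensen's inequality gives
$$\mathbb E\,e^{-\eta_iZ_i}\le\big(\mathbb E\,e^{-Z_i/2}\big)^{2\eta_i}=(1-d_i/2)^{2\eta_i}\le e^{-\eta_id_i}.$$

Put $\rho=|v|+V$. We have $0\le-\log q_v\le\rho$ and $\mathbb E\log^2p\le V$. Hence $Z_i'\le\rho$ and $\mathbb E Z_i'^2\le2\rho^2$. The inequality $e^u\le1+u+u^2$, valid for $u\le1$, then gives
$$\mathbb E\,e^{\eta_iZ_i'/\rho}\le\exp\big(\eta_ie(v)/\rho+2\eta_i^2\big).$$

Apply Ville's inequality twice. With probability at least $1-2/P$, for all $t$,
$$E_t\le\sum_{i<t}\eta_iZ_i+\log P,\qquad\sum_{i<t}\eta_iZ_i'\le A_te(v)+2\rho B_t .$$

Since $Z_i-Z_i'=\ell_i(w_i)-\ell_i(v)$, inequality (10) gives
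$$E_t\le A_te(v)+4B_t|v|+3VB_t,\qquad\text{so}\qquad\frac{\tau E_t}{B_t}\le4\Phi(\tau)+3V\tau .$$

Now (13) has the form (4), with $z=e_t$ and $K=O(\sigma^{-2}\varpi^{-1})$. Lemma 2 proves (b). When $p$ and $\sigma$ are bounded below, $K=O(1)$, and the remark after Lemma 2 gives the last assertion. ∎

## C Penalized networks: proof of Theorem 2

**Uniform deviations.** We use the vector-contraction inequality [18]. If the maps $F_i:\mathbb R^V\to\mathbb R$ are $\Lambda$-Lipschitz in the Euclidean norm, then
$$\mathbb E\sup_f\sum_i\epsilon_iF_i(f(x_i,\cdot))\le\sqrt2\,\Lambda\,\mathbb E\sup_f\sum_{i,y}\epsilon_{iy}f(x_i,y).$$

Cross-entropy is $\sqrt2$-Lipschitz in the logits, and $\widehat{\mathcal L}(0)=\mathcal L(0)$. Symmetrization therefore gives
$$\mathbb E\sup_{|w|\le u}|\widehat{\mathcal L}(w)-\mathcal L(w)|\le8Vu\,\mathfrak r .$$

Divide by $u$, sum over the powers of two between $1$ and $2P^2$, and apply Markov's inequality. With probability tending to one,
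$$|\widehat{\mathcal L}(w)-\mathcal L(w)|\le\Delta(1+|w|)\qquad\text{for all }|w|\le P^2.\tag{14}$$

For $\lambda\ge\tau_0$, comparison with $w=0$ shows that this range contains $\hat w_\lambda$. It also contains every network relevant to the infimum in Lemma 1.

**Large penalties.** Let $\lambda\ge2\Delta$. Compare $\hat w_\lambda$ with a network $v$, apply (14) to both, and take the infimum over $v$:
$$e(\hat w_\lambda)+\tfrac\lambda2|\hat w_\lambda|\le\tfrac32\Phi(\lambda)+3\Delta .$$
At $\lambda=2\Delta=P^{-1/2+o(1)}$ this is the upper bound in (a). For all $\lambda\ge2\Delta$ it implies $\lambda|\hat w_\lambda|\le3(\Phi(\lambda)+\lambda)$. Lemma 2 then gives the lower bound.

**Small penalties.** Let $z$ be the maximum in (b). Let $\rho_P=P^{1/2+o(1)}$ be the norm bound in (B2), and set $\lambda_0=H_\infty/(4\rho_P)$.

If $\lambda\le\lambda_0$, comparison with the network in (B2) gives $\widehat{\mathcal L}(\hat w_\lambda)\le H_\infty/2+\tau_0$. Thus $z$ is bounded below by a positive constant.

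If $\lambda_0\le\lambda\le2\Delta$, use $\widehat{\mathcal L}(\hat w_\lambda)\ge H_\infty-z$ and apply (14) to the competitor. This gives
$$\lambda|\hat w_\lambda|\le\Phi(3\Delta)+2\Delta+z .$$
Both $\lambda$ and $\Delta$ equal $P^{-1/2+o(1)}$. So (4) holds at $\tau_0$ with $K=P^{o(1)}$, and Lemma 2 completes the proof. ∎

**A sufficient condition for (B2).** Suppose that $H_\infty>0$ and $\sum_n\|C(n)\|_{\rm op}^2<\infty$. Suppose also that $\Psi$ contains all token-pair units up to lag $T\ge P^4$, as deep ReLU networks do.

Choose a token $a$ with probability $\bar p\in(0,1)$, and put $\phi_k(x)=\mathbf 1\{X_{-k}=a\}-\bar p$. Define
$$f(x,y)=\frac1T\sum_{k\le T}\phi_k(x)\,m_{k,y},\qquad m_{k,y}=\sum_i\phi_k(x_i)\mathbf 1\{y_i=y\}.$$
We have $\mathbb E|m_{k,y}|\le P\|C(k)\|_{\rm op}+\sqrt P$. Hence $f$ is a network of expected norm $O(\sqrt P)$.

On the training set, $f(x_i,y)=\sum_{i'}\Omega_{ii'}\mathbf 1\{y_{i'}=y\}$, where $\Omega_{ii'}=\frac1T\sum_k\phi_k(x_i)\phi_k(x_{i'})$. The diagonal entries are at least $\min(\bar p,1-\bar p)^2$. For $i\ne i'$,
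$$\mathbb E\,\Omega_{ii'}^2=T^{-2}\sum_{k,k'}C_{aa}(|k-k'|)^2=O(1/T).$$
By Cauchy–Schwarz, $\max_i\sum_{i'\ne i}|\Omega_{ii'}|$ has expectation $O(\sqrt{P^3/T})=o(1)$.

With probability tending to one, $f$ therefore favors every training label by a constant margin and has norm at most $\sqrt P\log P$. A large constant multiple of $f$ satisfies (B2).

## D The horizon: proofs of Theorem 3 and Proposition 1

**Parts (a) and (b).** Let $\tau=P^{-\theta}$ with $\theta\in[\frac12,1]$, and let $n=\lfloor\tau^{-1/\beta}\rfloor$. The predictor $p_n$ is admissible at resolution $\tau'=\max\{\tau,R(n)\}=\tau P^{o(1)}$. By Lemma 1,
$$\Phi(\tau)\ge\frac\tau{\tau'}\,\Phi(\tau')\ge P^{-o(1)}(H_n-H_\infty)=\tau^{\gamma/\beta}P^{-o(1)}.$$
This proves (a). By Lemma 1, the matching upper bound holds exactly when some network satisfies $e(w)+\tau|w|\le n^{-\gamma+o(1)}$. That is condition (3), which proves (b).

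**Part (c).** Apply Theorem 1(a) to the restricted architecture, using the network (3) at horizon $\min\{n,\lfloor P^{1/(2\beta)}\rfloor\}$. Markov's inequality gives the upper bound in probability.

If $\nu\le1/(2\beta)$, the lower bound follows because every network reading $n$ tokens has loss at least $H_n$. If $\nu>1/(2\beta)$, the argument above shows that the restricted architecture satisfies (S) with $s=\gamma/\beta$ and $\theta_0=\nu\beta$. Theorem 1(b) then applies. ∎

**Proposition 1.** We use the following facts from [19]. Under a positive log-supermodular law, increasing functions have nonnegative covariance. Conditional laws are again log-supermodular. The conditional mean of a coordinate increases with the conditioning variables.

Take tokens in $\{0,1\}$. Let $\mathcal G$ be generated by the last $n$ tokens, and let $\phi(x)=\psi(x,1)-\psi(x,0)$. As in [20], the function $2\sum_{k>n}(\mathrm{Lip}_k\psi)X_{-k}-\phi$ is increasing in the tokens beyond lag $n$. Hence
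$$\langle p-p_n,\psi\rangle=\mathbb E\,\mathrm{Cov}(X_0,\phi\,|\,\mathcal G)\le2\sum_{k>n}\mathrm{Lip}_k\psi\ \mathbb E\,\mathrm{Cov}(X_0,X_{-k}|\,\mathcal G).$$

The variables $\mathbb E[X_0|\mathcal G]$ and $\mathbb E[X_{-k}|\mathcal G]$ have nonnegative covariance. By the law of total covariance, the last expectation is at most $\mathrm{Cov}(X_0,X_{-k})\le\|C(k)\|_{\rm op}$. ∎

## E Pointer languages: proofs of Theorems 4 and 5

### E.1 Basic properties

Let $n=2^j$. At any time, at most $m_n\le n/2$ lags in $I_n$ are active. For distinct $k,k'\in I_n$, the pair $(ak+b,ak'+b)$ is uniform on $\mathbb F_n^2$, and its entries differ exactly when $a\ne0$. Thus
$$\pi_k:=\mathbb E\,G_{t,k}=\frac{(n-1)m_n}{n^2}\le\frac12,\qquad\mathbb E\,G_{t,k}G_{t,k'}=\frac{m_n(m_n-1)}{n^2}\le\pi_n^2 .$$

The covariance matrix of $(G_{t,k})_{k\in I_n}$ has a constant diagonal and constant nonpositive off-diagonal entries. Its eigenvalues are therefore at most $\pi_n$. We also have
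$$\pi_kJ_k\asymp k^{-\beta},\qquad\pi_kJ_k^2\asymp k^{-1-\gamma},\qquad\sum_{k\ge n}J_k^2G_{t,k}\lesssim n^{-\gamma}\ \text{ for every }U.\tag{15}$$

Given $U$, the series $h_t$ thus converges almost surely and is sub-Gaussian with a uniform constant. Since $\min_yp(y|x)\ge\frac18e^{-2|h_0|}$, assumption (A1) holds. The process is a shift-equivariant function of an i.i.d. sequence, so it is stationary and ergodic.

For a function $F$ of the past, define
$$\partial_kF=\tfrac12\big(F|_{S_{-k}=1}-F|_{S_{-k}=-1}\big),$$
holding all other coordinates fixed, including the $Y$'s. By the mean value theorem,
$$J_kG_{0,k}\,\mathrm{sech}^2(|h_0|+2)\le\zeta_k\partial_k\mu_0\le J_kG_{0,k}.$$
Since $\mathbb E[h_0^2|U]$ is uniformly bounded,
$$\mathbb E[\zeta_k\partial_k\mu_0]\asymp\pi_kJ_k.\tag{16}$$

### E.2 Token–token correlations

Up to constants, $\|C(l)\|_{\rm op}$ is the largest absolute covariance between a product of coordinates of $X_0$ and a product of coordinates of $X_{-l}$. Products containing $U_0$ or $S_0$ contribute nothing. The symmetry $(S,Y)\mapsto(-S,-Y)$ leaves only, for $a\in\{0,1\}$,
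$$\mathbb E[U_{-l}^a\,S_{-l}Y_0]=\mathbb E[U_{-l}^a\,\partial_l\mu_0]\qquad\text{and}\qquad\Xi_l=\mathbb E[U_{-l}^a\,\mu_0\mu_{-l}].$$

The first is $O(l^{-\beta})$. By (16), it has exactly this order for $a=0$. We bound $\Xi_l$ as a function of the random signs $\zeta$.

**Mean.** Multiply both $\zeta_k$ and $S_{-k}$ by $(-1)^{\lfloor k/l\rfloor}$, for all $k$. This preserves their joint law and $h_0$, and reverses the sign of $h_{-l}$. So $\mathbb E_\zeta\,\Xi_l=0$.

**Fluctuations.** Put $b_i=J_iJ_{i+l}\,\mathbb E[G_{-l,i}G_{0,i+l}]$ for $i\ge2$, and $b_i=0$ otherwise.

Flipping $\zeta_k$ inside $\mu_0$ is equivalent to flipping $S_{-k}$ there. This changes $\Xi_l$ by at most $2\,\mathbb E|\partial_k\mu_0\,\partial_k\mu_{-l}|\le2b_{k-l}$. Then flipping $\zeta_k$ inside $\mu_{-l}$ changes it by at most $2b_k$.

If $i+l\le2^{l/2}$, the two indicators in $b_i$ read disjoint bits of $U$, so $b_i\lesssim i^{-\beta}l^{-\beta}$. Otherwise we use $b_i\le\pi_iJ_i^2\lesssim i^{-1-\gamma}$. Since $2\beta>1$, it follows that $\sum_ib_i^2\lesssim l^{-2\beta}$.

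The Azuma–Hoeffding inequality and the Borel–Cantelli lemma give $\Xi_l=O(l^{-\beta}\sqrt{\log l})$ almost surely. Hence $\|C(l)\|_{\rm op}=l^{-\beta+o(1)}$.

### E.3 Accurate prediction requires high sensitivity

Recent values of $Y$ carry information about distant values of $S$. The next lemma shows that this indirect route cannot replace sensitivity to the distant tokens themselves. Its proof is a discrete analogue of the van Trees inequality.

**Lemma 3.** *There is $c_0>0$ such that the following holds for all large $n=2^j$. If a function $F$ of the past, with values in $[-1,1]$, satisfies $\sum_{k\in I_n}\sup|\partial_kF|\le c_0n^{\beta-\gamma}$, then $\mathbb E(F-\mu_0)^2\gtrsim n^{-\gamma}$.*

*Proof.* Write $\pi=\pi_n$ and $J=J_n$, so that $nJ=n^{\beta-\gamma}$.

**Integration by parts.** Flipping $S_{-k}$ changes the law of the past by the density
$$W_k=\prod_{l=1}^{k-2}\rho_{l,k},\qquad\rho_{l,k}=\frac{\mathbb P(Y_{-l}\,|\,U,\ S\text{ with }S_{-k}\text{ flipped})}{\mathbb P(Y_{-l}\,|\,U,S)}.$$
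The log-likelihood of $Y_{-l}$ is 2-Lipschitz in $h_{-l}$, so
$$|\log\rho_{l,k}|\le4J_{k-l}G_{-l,k-l}.\tag{17}$$

For bounded $\Theta$, the function $\partial_k\Theta$ is the average of $S_{-k}\Theta$ and its flipped version. Hence $\mathbb E\,\partial_k\Theta=\mathbb E[\Theta\,S_{-k}(1+W_k)/2]$.

Let $\xi_k=\zeta_k(G_{0,k}-\pi)$. Apply this identity to $\Theta=\xi_k(\mu_0-F)$ and sum over $k\in I_n$:
$$\sum_k\mathbb E\big[\xi_k\,\partial_k(\mu_0-F)\big]=\mathbb E\big[(\mu_0-F)Z\big],\qquad Z=\sum_k\xi_kS_{-k}\frac{1+W_k}2.\tag{18}$$

Since $\partial_k\mu_0=0$ when $G_{0,k}=0$, equation (16) gives
$$\mathbb E[\xi_k\partial_k\mu_0]=(1-\pi)\,\mathbb E[\zeta_k\partial_k\mu_0]\gtrsim\pi J .$$
Also $|\mathbb E[\xi_k\partial_kF]|\le2\pi\sup|\partial_kF|$. For small $c_0$, the left side of (18) is therefore at least a constant times $n\pi J$.

It suffices to show that $\mathbb EZ^2\lesssim n\pi$. Cauchy–Schwarz then gives $\mathbb E(F-\mu_0)^2\gtrsim n\pi J^2\asymp n^{-\gamma}$.

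**Second moment of the densities.** Let $W_k'$ be the product of the factors $\rho_{l,k}$ with $l\ge2j$. Given $U$ and $S$, these factors are independent with mean one. By (17), for an absolute constant $c_1$,
$$\mathbb E\,W_k'^2\le\mathbb E\exp\Big(c_1\sum_{2\le i<k}J_i^2G_{i-k,i}\Big).$$

Split each scale $I_{2^r}$ into residue classes modulo $2r$. Within a class, the indicators read disjoint bits and are independent. Give each class at scale $2^r$ the weight $\omega=1/(4r^3)$. These weights sum to less than one, and $J_i^2/\omega$ is uniformly bounded. Hölder's inequality gives
$$\mathbb E\,W_k'^2\le\prod_{\text{classes}}\ \prod_{i\in\text{class}}\Big(1+\pi_i\big(e^{c_1J_i^2/\omega}-1\big)\Big)^{\omega}\le\exp\Big(O(1)\sum_i\pi_iJ_i^2\Big)=O(1).$$

**Second moment of $Z$.** Define $Z'$ like $Z$, with $W_k'$ in place of $W_k$. The family $(\xi_k)$ depends only on $U_{-1},\dots,U_{-2j}$. It is therefore independent of the family $(S_{-k},W_k')$. The covariance bound of Section E.1 gives $\mathbb EZ'^2\lesssim n\pi$.

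For $l<2j$ and large $n$, we have $J_{k-l}\le2J$. By (17), $|W_k/W_k'-1|\lesssim jJ$. Moreover $\sum_k|\xi_k|\le m_n+n\pi\lesssim n\pi$ always. Condition on $(\xi_k)$ and use the triangle inequality in $L^2$:
$$\|Z-Z'\|_2\lesssim jJ\,n\pi\asymp j\,n^{-\gamma/2}\sqrt{n\pi}.$$
Hence $\mathbb EZ^2\lesssim n\pi$. ∎

### E.4 Entropies and universality

**Upper bounds.** For $n$ a large power of two, consider the logits
$$f^{(n)}=\sum_{2\le k<n}\zeta_kJ_k\,Y_0S_{-k}G_{0,k},\tag{19}$$
which read fewer than $n$ past tokens. Since $(\log\cosh)''\le1$, their excess loss is at most half the mean square of the omitted part of $h_0$. By (15), this is $O(n^{-\gamma})$. Thus $H_n-H_\infty\lesssim n^{-\gamma}$.

For an architecture as in Theorem 4(b), $f^{(n)}$ has norm at most $P^{o(1)}\sum_{k<n}J_k\le P^{o(1)}n^{\beta-\gamma}$ whenever $n\le P^2$.

**Lower bounds.** If a predictor assigns mean $F$ to $Y_0$, Pinsker's inequality bounds its excess loss below by $\frac12\mathbb E(F-\mu_0)^2$.

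For the predictor $p_{n-1}$ we have $\partial_kF=0$ on $I_n$. Lemma 3 gives $H_{n-1}-H_\infty\gtrsim n^{-\gamma}$. Monotonicity extends both entropy bounds to all $n$, which completes part (a).

For a network, changing all logits by at most $\delta$ changes $F$ by at most $\delta$. Hence $\sum_k\sup|\partial_kF|\le P^{o(1)}|w|$. By Lemma 3, every network satisfies
$$e(w)\gtrsim n^{-\gamma}\qquad\text{or}\qquad|w|\ge P^{-o(1)}n^{\beta-\gamma}.$$

Take $\tau=P^{-\theta}$ with $\theta\in[\frac12,1]$, and let $n$ be the largest power of two below $\tau^{-1/\beta}\le P^2$. Lemma 1 and the bounds above give $\Phi(\tau)=P^{o(1)}\tau^{\gamma/\beta}$. This proves part (b).

**The two examples.** Their sensitivities were bounded in Section 2. For fixed $k\in I_{2^j}$, each bit of $ak+b$ is a parity of at most $j+1$ bits of $U$. The event $G_{0,k}=1$ is a disjoint union of at most $j^2$ conjunctions, each of $O(j)$ parities or their negations. To see this, specify the first nonzero bit of $a$ and the first bit at which $ak+b$ differs from $m_n$.

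So $G_{0,k}$ has a circuit of size $O(j^2)$, obtained by computing the parities and then the two comparisons. The function $Y_0S_{-k}G_{0,k}$ is the sum of the two circuit units $\frac12Y_0S_{-k}$ and $\frac12Y_0S_{-k}(2G_{0,k}-1)$.

For ReLU networks, a parity is a piecewise linear function of a sum of bits, so one hidden layer computes it. A second layer computes the conjunctions, including a literal for $S_{-k}$. The output layer sums them with signs. Constants are available as sums of one-hot coordinates, and any extra layers act as the identity. All incoming $\ell_1$ norms are polynomial in $j$. By homogeneity, the network norm is $(\log P)^{O(1)}$. This proves part (c). ∎

### E.5 Sparsely active units

We now prove Theorem 5. For the multiplicative update, $|w_t|\le1+P\log V\le e^L$. With $\kappa_t=0$ and a constant step $\eta$, the first inequality in (9) becomes
$$\eta\sum_{i\le P}g_{i,j}\le2L+\eta^2\sum_{i\le P}g_{i,j}^2 .$$
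Neither this bound nor (10) uses normalization. A unit at lag $k$ vanishes unless $G_{0,k}=1$, so its gradient satisfies $\mathbb E\,g_{i,j}^2\le\pi_k$.

Let $v$ represent (19), using a gate $2J_k$ at each lag $k<n$. Take expectations in the first inequality of (10):
$$\frac1P\sum_{t\le P}\mathbb E\,e(w_t)\ \le\ e(v)+\frac{1+2L|v|}{\eta P}+2\eta\sum_{k<n}\pi_kJ_k\ \lesssim\ n^{-\gamma}+\frac{L\,n^{\beta-\gamma}}{\eta P}+\eta\,n^{1-\beta}.$$

Choose a power of two $n\asymp P^{1/(1+\gamma)}$ and the step $\eta=n^{\beta-1-\gamma}$, which is at most $\frac12$ for large $P$. All three terms are $O(Ln^{-\gamma})$, and $L=O(\log P)$. ∎
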